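# Sharp Signalling Thresholds for Cooperative Multiplayer Bandits with Noisy Rewards and No Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative bandits in which $M$ players with $K$ actions each observe one another's actions but receive private, independent rewards in $[0,1]$. The `mUCB-Intervals` algorithm of Chang and Lu passes information through *signals*, which are departures from a public schedule. It uses at most $N-1$ signals, where $N=K^M$. We study the best possible guarantee of the form $R_T\le\rho\sum_a(\log T)/\Delta_a$ when at most $s$ signals are allowed. For $s\le N-2$, the best $\rho$ is $T^{1/(s+1)}$ up to logarithmic factors, so not even one signal can be spared. For $s=N-1$, it tends to exactly $1$ however many players there are, and a tuned `mUCB-Intervals` attains this. One more signal brings it between $1/(2M)$ and $1/M$. Two more bring it to $1/(2M)$, the constant of a team that shares all its rewards, and for $M\ge6$ both extra signals are needed.

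## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly selects an arm and receives a random reward. Its regret is its expected shortfall relative to the best arm. Lai and Robbins [10] showed that every suboptimal arm must be sampled a logarithmic number of times. Upper confidence bound algorithms match this order.

In the cooperative multiplayer version [2], each player selects one coordinate of a joint arm. Under *reward asymmetry*, the joint arm is observed by everyone, while each player receives its own independent sample of the reward. The team thus collects $M$ samples per round, but has no channel for exchanging them.

Chang and Lu [3] obtain logarithmic regret in this setting. Their players cycle through a list of candidate arms, and a player who finds an arm inferior removes it by declining to play its part. The algorithm spends one such deviation on each removed arm, and each removal rests on the samples of a single player. We ask whether fewer deviations would suffice, and whether the same number could exploit the samples of all $M$ players.

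**Our Contributions.** Both answers are negative, for all algorithms and not only for elimination algorithms. However, one further deviation is enough to exploit all the samples. Let $N=K^M$, and let $\rho_T(s)$ be the best factor multiplying $\sum_a(\log T)/\Delta_a$ that can be guaranteed with at most $s$ deviations. We prove the following.

| Signals allowed | $\rho_T(s)$ as $T\to\infty$ |
|---|---|
| $s\le N-2$ | $\widetilde\Theta(T^{1/(s+1)})$ |
| $s=N-1$ | tends to $1$ |
| $s=N$ | between $1/(2M)$ and $1/M$, and bounded away from $1/(2M)$ if $M\ge6$ |
| $s\ge N+1$ | tends to $1/(2M)$ |

The lower bounds are the main contribution. They allow the players to convey information through the timing of a deviation, through simultaneous deviations, and through silence. We also find the gap-independent regret, up to logarithmic factors, for every $s\le N-2$.

**Related Work.** The model of [2, 3] has been extended to heavy tails [4] and to top-arm identification [17]. The closest work is that of Nguyen, Parada and Chang [13], who equip `mUCB-Intervals` with KL confidence intervals. Their bound improves with $M$ only in a lower-order term, and they ask whether deviations can be used to aggregate estimates. Their algorithm also uses at most $N-1$ signals. Our results show that this budget rules out a worst-case gain from $M$, and that $N$ signals give one. Communication through actions also appears in collision models [1], and explicit communication costs are studied in [16].

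The exponents for $s\le N-2$ are those of batched bandits [14, 5]. In this range we use the elimination policy of [5] and adapt the multiscale lower-bound idea of those papers. Their lower bounds do not apply directly, because a signal may be triggered at a data-dependent time. Indeed, the batched rates fail at $s=N-1$. Switching budgets [15] are different as well, since scheduled switches are free here.

For one player and two Gaussian arms, Garivier, Kaufmann and Lattimore [6] showed that explore-then-commit loses a factor of two. Theorem 2 exhibits a loss of $2M$ for teams. Our verification step borrows unequal sampling and a rarely used fallback from double explore-then-commit [8]. The use of unanimity to multiply local error probabilities comes from decentralized detection; see Mei [12]. Our changes of measure are of the standard kind [10, 9].

## 2 Preliminary

There are $M\ge2$ players with $K\ge2$ actions each, and hence $N=K^M$ joint actions, which we call arms. An instance $\nu$ assigns to each arm $a$ a distribution on $[0,1]$ with mean $\mu_a$. In round $t\le T$ the players act simultaneously and all observe the resulting arm $a_t$. Each player then privately receives an independent sample from the distribution of $a_t$.

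Let $\Delta_a=\max_b\mu_b-\mu_a$. As in [3], several arms may be optimal. Let $n_a(t)$ be the number of pulls of $a$ in rounds $1,\dots,t$. We write
$$R_T(\nu)=\sum_a\Delta_a\,\mathbb E_\nu[n_a(T)],\qquad H(\nu)=\sum_{a:\Delta_a>0}\frac1{\Delta_a},\qquad L=\log T .$$

Before play, the players know $T$ and agree on an algorithm and a random seed. A player's action is a function of the seed, the past arms, and its own past rewards. The algorithm also specifies a *schedule* $c_t$, which is an arm determined by the seed and the past arms alone. This is the "considered" arm of [3].

Player $i$ *deviates* in round $t$ if it does not play $c_t[i]$. Round $t$ is a *signal* if at least one player deviates. Let $Z_t$ count the signals in rounds $1,\dots,t$. An algorithm has *budget* $s$ if $Z_T\le s$ always. Budget $T$ imposes no restriction.

The *ratio* of an algorithm is the least $\rho$ such that
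$$R_T(\nu)\le\rho\,H(\nu)\,L\qquad\text{for every instance }\nu .$$
Let $\rho_T(s)$ be the infimum of the ratio over algorithms with budget $s$. Let $R_T^*(s)$ be the corresponding infimum of $\sup_\nu R_T(\nu)$.

Throughout, $M$ and $K$ are fixed and $T\to\infty$. Asymptotic notation is uniform over instances. It may depend on $M$, $K$ and fixed parameters such as $\eta$ and $\varepsilon$, except that the constant in $O(\eta)$ is absolute. The notation $\widetilde\Theta$ hides powers of $L$.

## 3 Main Results

We first describe the algorithms. Fix $\eta\in(0,1/10]$. Each algorithm maintains a public *desired set* $\mathcal D$, which initially contains all arms. Let $\hat d^{\,i}_{ab}(n)$ be player $i$'s empirical mean of $a$ minus its empirical mean of $b$, each computed from $n$ samples. A *ballot* is a round used only to allow deviations. Rewards from ballots and signals are discarded.

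We use the following form of the algorithm of [3]. It compares only desired arms, and it refreshes the intervals once per pass.

> **Algorithm 1: `mUCB-Intervals`.**
> 1. Pull each desired arm once.
> 2. In pass $n+1$, for $n=1,2,\dots$, schedule each desired arm $b$ in turn.
> 3. Player $i$ deviates if $\hat d^{\,i}_{ab}(n)\ge(1+\eta)\sqrt{L/n}$ for some desired $a$. If anyone deviates, remove $b$.

In the notation of [3], the interval width corresponds to $\delta=T^{-2}$ and $\gamma=(1+\eta)/\sqrt8$. Started from $k$ arms, Algorithm 1 uses at most $k-1$ signals. To *fall back* means to run Algorithm 1 on the current desired set, with fresh samples, for all remaining rounds.

The second algorithm lowers the threshold by a factor of about $\sqrt M$ and requires unanimity.

> **Algorithm 2: `mUCB-Vote`.** Use the seed to draw $U$ uniformly from $[1+\eta,1+2\eta]$. Put $m_j=\lceil(1+\eta)^j\sqrt L\rceil$ and $h_j=U\sqrt{L/(Mm_j)}$. For $j=0,1,\dots$:
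> 1. Bring every desired arm up to $m_j$ samples.
> 2. For each ordered pair $(a,b)$ of distinct arms that are still desired, hold a ballot with $b$ scheduled. Player $i$ deviates if $\hat d^{\,i}_{ab}(m_j)\ge h_j$.
> 3. If all players deviate in that ballot, remove $b$. If some but not all deviate, fall back.

If the fallback starts with $k$ arms, at most $(N-k)+1+(k-1)$ signals are used. Algorithm 2 therefore has budget $N$.

In the third algorithm, one player proposes a removal and the whole team confirms it by staying silent.

> **Algorithm 3: `mUCB-Verify`.** While $|\mathcal D|\ge2$, run the following phase with fresh samples. Once a single arm remains, play it.
> 1. *Screening.* For $n=1,2,\dots$, pull each desired arm once. Then hold a ballot for each ordered pair $(a,b)$ of distinct desired arms, with $b$ scheduled. Player 1 deviates if $a$ and $b$ have its largest and smallest empirical means and $\hat d^{\,1}_{ab}(n)\ge g_n:=L^{1/4}/\sqrt n$. This signal ends the screening, and its timing reveals $a$, $b$ and $g=g_n$.
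> 2. *Verification.* Let $m=\left\lceil\frac{(1+\eta)^2L}{2M(1-\eta)^2g^2}\right\rceil$. Take $m$ new samples of $b$ and $\lceil m/\eta\rceil$ new samples of $a$.
> 3. Hold one ballot with $b$ scheduled. A player deviates if its new estimate of $\mu_a-\mu_b$ is below $(1-\eta)g$. If nobody deviates, remove $b$. Otherwise fall back.

Algorithm 3 has budget $(N-k)+2+(k-1)=N+1$.

### 3.1 Example

Take $M=K=2$ and Bernoulli rewards with means
$$\begin{pmatrix}\frac12+\frac\Delta2&\frac12-\Delta_1\\[2pt] \frac12-\Delta_2&\frac12-\frac\Delta2\end{pmatrix},\qquad \Delta_1\gg\Delta_2\gg\Delta .$$
The team must stop sampling $(1,2)$ before it can distinguish the other three arms. It must later stop sampling $(2,1)$ before it can distinguish the two diagonal arms. For a suitable choice of scales, each of these steps costs a signal.

With budget three, one signal remains for the diagonal. The first player to deviate uses it up, and nobody can correct a mistake afterwards. That player must therefore reach error probability about $1/T$ on its own samples, which costs regret about $L/\Delta$. With budget four, the team can recover from a split vote, so each player needs only error probability about $T^{-1/2}$.

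For $s=0,1,2$, the best ratios are of order $T$, $T^{1/2}$ and $T^{1/3}$, up to logarithms. The ratio tends to $1$ for $s=3$, lies asymptotically in $[1/4,1/2]$ for $s=4$, and tends to $1/4$ for $s\ge5$.

### 3.2 Discussion

The extra signals of Algorithms 2 and 3 are used with probability $o(1)$. Merely having them available allows each player to act on weaker evidence. Corollary 5 makes this precise by counting signals in expectation.

The ratio measures a guarantee that holds on all instances at a given horizon, which is the form of the bound in [3]. Accordingly, our hard instances depend on $T$, and some of them have several optimal arms. We make no claim about the limit $T\to\infty$ on a single fixed instance.

### 3.3 Regret Bounds

**Theorem 1.** For $0\le s\le N-2$,
$$\rho_T(s)=\widetilde\Theta\big(T^{1/(s+1)}\big),\qquad R_T^*(s)=\widetilde\Theta\big(T^{1/(2-2^{-s})}\big).$$

**Theorem 2.** We have $\lim_{T\to\infty}\rho_T(N-1)=1$ and $R_T^*(N-1)=O(\sqrt{T\log T})$. Algorithm 1 has ratio at most $1+O(\eta)+o(1)$.

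**Theorem 3.** We have
$$\frac1{2M}\le\liminf_{T\to\infty}\rho_T(N)\le\limsup_{T\to\infty}\rho_T(N)\le\frac1M .$$
If $M\ge6$, the first inequality is strict.

**Theorem 4.** For $s\ge N+1$, we have $\lim_{T\to\infty}\rho_T(s)=1/(2M)$. The lower bound holds even if all rewards are public and signals are unlimited.

**Corollary 5.** Every sequence of algorithms with bounded ratio satisfies $\sup_\nu\mathbb E_\nu[Z_T]\ge N-1-o(1)$. There are algorithms with ratio $1/(2M)+o(1)$ and $\sup_\nu\mathbb E_\nu[Z_T]\le N-1+o(1)$.

## 4 Proofs

We use Hoeffding's inequality in its maximal form.

**Lemma 6** ([7]). Let $Y_1,\dots,Y_k$ be independent, with $Y_j$ confined to an interval of length $\ell_j$. For $x>0$,
$$\mathbb P\Big(\max_{n\le k}\sum_{j\le n}(Y_j-\mathbb EY_j)\ge x\Big)\le\exp\Big(-2x^2\Big/\sum_{j\le k}\ell_j^2\Big).$$

Let $e_n=\hat d^{\,i}_{ab}(n)-(\mu_a-\mu_b)$. Lemma 6 gives
$$\mathbb P(e_n\ge x)\le e^{-nx^2},\qquad \mathbb P\big(\exists n\le T:\ e_n\ge x/\sqrt n\big)\le O(L)\,e^{-x^2/(1+\eta)}. \tag{1}$$
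For the second bound, apply the lemma to $ne_n$ on each range $(1+\eta)^j\le n<(1+\eta)^{j+1}$. This is the usual peeling argument [11]. Both bounds also hold for $-e_n$.

### 4.1 Upper bounds

Fix an optimal arm $a^*$. We may assume that some gap is positive, so that $H\ge1$. A bounded number of rounds, or an event of probability $o(1/T)$, then contributes $o(HL)$ to the regret. We regard each stream of samples as drawn in advance, so empirical means are defined even at sample sizes that are never reached.

**Lemma 7.** Started from any desired set containing $a^*$, Algorithm 1 has regret at most $(1+O(\eta)+o(1))HL$. Its regret is also $O(\sqrt{TL})$.

*Proof.* By (1), $a^*$ is removed with probability $O(L)T^{-1-\eta}=o(1/T)$. If it is not removed, a suboptimal arm $b$ is sampled at most $\kappa$ times, where $\kappa$ is the first $n$ with $\hat d^{\,1}_{a^*b}(n)\ge(1+\eta)\sqrt{L/n}$.

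For $n\ge\bar n:=\frac{(1+\eta)^2L}{(1-\eta)^2\Delta_b^2}$, the threshold is at most $(1-\eta)\Delta_b$, so $\mathbb P(\kappa>n)\le e^{-n\eta^2\Delta_b^2}$. Hence $\mathbb E\kappa\le\bar n+1+(\eta\Delta_b)^{-2}$, which proves the first claim.

For the second claim, use this estimate for gaps above $\sqrt{L/T}$. The remaining arms cost at most $\sqrt{TL}$ in total. ∎

**Lemma 8.** Algorithm 2 has ratio at most $(1+O(\eta)+o(1))/M$.

*Proof.* Only $O(L)$ indices $j$ have $m_j\le T$. Given $U$, the players' samples are independent. By (1), any given ballot against $a^*$ is unanimous with probability at most $(e^{-m_jh_j^2})^M\le T^{-1-\eta}$. So a vote removes $a^*$ with probability $o(1/T)$.

Next we bound the probability of a split vote. By (1), with probability $1-o(1)$, all empirical differences at all these indices have error at most $L^{1/4}/\sqrt{m_j}$. On this event, a split on $(a,b)$ at index $j$ requires
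$$|x_j-U|\le\sqrt M\,L^{-1/4},\qquad\text{where }x_j=(\mu_a-\mu_b)\sqrt{Mm_j/L}.$$
For large $T$ this forces $x_j\in[1,2]$, which holds for only $O(1)$ indices. For each such index, the displayed inequality has probability $O(L^{-1/4})$. Thus the fallback has probability $o(1)$, and by Lemma 7 it contributes $o(HL)$.

Finally, fix a suboptimal $b$. Let $J$ be the first $j$ with $\hat d^{\,1}_{a^*b}(m_j)\ge h_j$. Unless $a^*$ has been removed, by the end of index $J$ either $b$ is removed or the fallback has begun. Until then, $b$ is scheduled at most $m_J+N(J+1)=(1+o(1))m_J$ times.

For $m_j\ge\bar m:=\frac{(1+2\eta)^2L}{M(1-\eta)^2\Delta_b^2}$, we have $\mathbb P(J>j)\le e^{-m_j\eta^2\Delta_b^2}$. For large $T$, we also have $m_0\le\bar m$ and $m_{j+1}\le(1+2\eta)m_j$. Therefore
$$\mathbb E\,m_J\le(1+2\eta)\bar m+\sum_j2m_je^{-m_j\eta^2\Delta_b^2}=\frac{(1+O(\eta))L}{M\Delta_b^2}+O(\Delta_b^{-2}).$$
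Multiply by $\Delta_b$ and sum over $b$. ∎

**Lemma 9.** Algorithm 3 has ratio at most $(1+O(\eta)+o(1))/(2M)$, and it falls back with probability $o(1)$.

*Proof.* If $a^*$ is proposed for removal, Lemma 6 shows that each player stays silent with probability at most
$$\exp\big(-2m(1-\eta)^2g^2/(1+\eta)\big)\le T^{-(1+\eta)/M}.$$
These events are independent given the screening. So $a^*$ is removed in some phase with probability $o(1/T)$.

Condition on the start of a phase with $a^*\in\mathcal D$, and let $\Delta$ be the largest gap in $\mathcal D$. Let $G$ be the event that, for every $n\le T$, all of player 1's screening differences have error at most $L^{-1/8}g_n$. By (1), $\mathbb P(G)=1-o(1)$. If $\Delta=0$, then from now on only signals incur regret, and on $G$ the screening never ends. So assume $\Delta>0$.

Let $\kappa$ be the value of $n$ at which the screening would end if there were no horizon. For $n\ge4\sqrt L/\Delta^2$, we have $\mathbb P(\kappa>n)\le e^{-n\Delta^2/4}$. Thus $\mathbb E\kappa^2=O(L/\Delta^4)$, and the screening costs $O(\sqrt L/\Delta)=o(HL)$.

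The verification lasts $O(\sqrt L\,\kappa)$ rounds. By Cauchy–Schwarz, its expected cost on $G^c$ is $O(L/\Delta)\sqrt{\mathbb P(G^c)}=o(HL)$.

Now suppose that $G$ holds and the verification is reached. Empirical differences are at most $1$, so $\kappa\ge\sqrt L$ and $g_{\kappa-1}=(1+o(1))g$. We obtain three estimates.

- The screening did not end at $\kappa-1$, so $\Delta\le(1+o(1))g$.
- It ended at $\kappa$, so $\mu_a-\mu_b\ge(1-o(1))g$.
- The arm $a$ was empirically best, so $\Delta_a=o(g)$.

Hence $\Delta_b=(1+o(1))g$, and the verification costs
$$m\Delta_b+\lceil m/\eta\rceil\Delta_a=(1+O(\eta)+o(1))\frac{L}{2M\Delta_b}.$$
Each arm is proposed for removal at most once, so these costs sum to the claimed bound.

Since $mg^2\ge L/(2M)$ and $\mu_a-\mu_b\ge(1-o(1))g$, Lemma 6 shows that some player objects with probability $o(1)$. There are fewer than $N$ phases. The fallback therefore has probability $o(1)$, and by Lemma 7 it contributes $o(HL)$. ∎

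Letting $\eta\to0$ in Lemmas 7–9 proves the upper bounds on the ratio in Theorems 2–4. Lemma 7 also gives the bound on $R_T^*(N-1)$.

*Proof of the upper bounds in Theorem 1.* The case $s=0$ is trivial. For $s\ge1$ we implement batched elimination [5] on a grid $1=m_0\le m_1\le\dots\le m_{s+1}=T$.

At stage $j=1,\dots,s$, bring each desired arm up to $m_j$ samples. If $j<s$, player 1 keeps the arms within $2\sqrt{L/m_j}$ of its best empirical mean. If $j=s$, it keeps one empirically best arm, which is then played to the end. Player 1 announces the kept set with a single signal, placed in a window of $2^N$ ballots indexed by sets of arms.

With probability $1-O(T^{-2})$, all of player 1's estimates at every stage $j$ have error at most $\sqrt{L/m_j}$. Then $a^*$ reaches stage $s$, and every arm kept at stage $j$ has gap at most $4\sqrt{L/m_j}$. The latter also holds trivially for $j=0$. A suboptimal arm $b$ last kept at stage $j$ therefore costs at most
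$$m_{j+1}\Delta_b\le\min\Big\{\frac{16Lm_{j+1}}{m_j\Delta_b},\ 4m_{j+1}\sqrt{L/m_j}\Big\}.$$
For the ratio, take $m_j=\lceil T^{j/(s+1)}\rceil$. For $R_T^*(s)$, take $m_j=\lceil T^{(2-2^{1-j})/(2-2^{-s})}\rceil$. ∎

### 4.2 Lower bounds

A *test instance* is a Bernoulli instance whose means are all $1/2+O(1/L)$. It is *$m$-separated* if every positive gap is at least $m^{-1/2}$. Put
$$\delta_m=\frac1{L\sqrt m}.$$
If an algorithm has ratio $\rho$ and all positive gaps are at least $\delta$, then
$$R_T\le\rho NL/\delta. \tag{2}$$

The *silent continuation from round $t$* is the sequence of arms that agrees with the actual play through round $t$ and follows the schedule afterwards. It is determined by the seed and the first $t$ rounds. The actual play agrees with it strictly before the next signal.

We realize the rewards as a table of independent entries, one for each player, arm and pull number. Consider two test instances $\nu,\nu'$ and a fixed finite set of entries. Let $\Lambda$ be the log-likelihood ratio of $\nu$ against $\nu'$ on these entries. Let $Q$ be the sum, over these entries, of the squared differences between the two means. If an event $E$ depends on the changed arms only through these entries, then
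$$\mathbb P_{\nu'}(E)\ge e^{-x}\,\mathbb P_\nu(E\cap\{\Lambda\le x\}). \tag{3}$$

**Lemma 10.**

(a) Suppose that no mean changes by more than $\delta_m$, and that $E$ depends on each changed arm only through its first $m$ pulls. Then $\mathbb P_\nu(E)\le(1+o(1))\mathbb P_{\nu'}(E)+T^{-2}$. In particular, the two laws of the seed and the first $m$ rounds are at total variation distance $o(1)$.

(b) If $Q=O(L)$ and $\varepsilon>0$ is fixed, then $\mathbb P_\nu(\Lambda>2Q+\varepsilon L)=o(1)$.

*Proof.* For $p,q=1/2+o(1)$, the Bernoulli divergence is $(2+o(1))(p-q)^2$. The log-likelihood ratio of one sample ranges over an interval of length at most $6|p-q|$. Hence $\mathbb E_\nu\Lambda=(2+o(1))Q$, and Lemma 6 gives
$$\mathbb P_\nu(\Lambda>\mathbb E_\nu\Lambda+y)\le e^{-y^2/(18Q)}.$$
This proves (b). In (a) we have $Q\le MN/L^2$. Take $y=L^{-1/4}$ and apply (3). ∎

*Proof of the lower bounds in Theorem 1.* Fix an algorithm with budget $s\le N-2$. Let $p_j=(4N)^{-j}$ and $t_0=1$. Given $t_j$, let $B_j\ge1$ bound the regret on all instances whose positive gaps are at least $\delta_{t_j}$. Set
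$$t_{j+1}=t_j+\left\lceil\frac{NB_j}{\delta_{t_j}\,p_{j+1}}\right\rceil .$$

We claim that $t_{s+1}>T$. Suppose not. For $j=0,\dots,s+1$ we construct a test instance $\nu_j$ with $N-j$ optimal arms, with positive gaps at least $\delta_{t_j}$, and with
$$\mathbb P_{\nu_j}(Z_{t_j}\ge j)\ge p_j .$$
For $j=s+1$ this contradicts the budget.

Let $\nu_0$ have all means $1/2$. Suppose $\nu_j$ is given, with $j\le s$. For an arm $a$, let $E_a$ be the event that $Z_{t_j}\ge j$ and that the silent continuation from $t_j$ plays $a$ in at least a $1/N$ fraction of the rounds in $(t_j,t_{j+1}]$. Some $a$ has $\mathbb P_{\nu_j}(E_a)\ge p_j/N=4p_{j+1}$.

Obtain $\nu_{j+1}$ by lowering one optimal arm by $\delta_{t_j}$, choosing $a$ itself if it is optimal. Since $N-j\ge2$, the arm $a$ now has gap at least $\delta_{t_j}$. Lemma 10(a) gives $\mathbb P_{\nu_{j+1}}(E_a)\ge2p_{j+1}$.

If $E_a$ occurs and there is no signal in $(t_j,t_{j+1}]$, the gaps of the played arms sum to at least $B_j/p_{j+1}$. By Markov's inequality, this has probability at most $p_{j+1}$. This completes the construction and proves the claim.

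If the ratio is $\rho$, then (2) lets us take $B_j=(1+\rho)NL/\delta_{t_j}$. This gives $t_{j+1}=O((1+\rho)L^3t_j)$, and hence $1+\rho=\Omega(T^{1/(s+1)}/L^3)$.

If the worst-case regret is $R$, take $B_j=1+R$. Then $t_{j+1}\le t_j+x\sqrt{t_j}$ for some $x\ge1$ with $x=O((1+R)L)$. By induction, $t_j\le2^jx^{2-2^{1-j}}$. Hence $1+R=\Omega(T^{1/(2-2^{-s})}/L)$. ∎

In the remaining lemmas, the algorithm has ratio $\rho=O(1)$ and budget $s\ge1$, possibly $s=T$. For $u\le T$, let $\tau_u$ be the round of the $s$-th signal, or $u$ if that signal has not occurred by round $u$. We first show that the team rarely exhausts its signals while an optimal arm is poorly sampled.

**Lemma 11.** Let $\nu$ be an $m$-separated test instance with at least two optimal arms, one of which is $b$. For $1\le m\le u\le T$,
$$\mathbb P_\nu(n_b(\tau_u)\le m)=O(L^3m/u).$$
In particular,
$$\mathbb P_\nu(n_b(u)\le m)=O(L^3m/u),\qquad \mathbb P_\nu(Z_m=s)=O(L^3m/T). \tag{4}$$

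*Proof.* Split the event $\{n_b(\tau_u)\le m\}$ into the part $E^+$ where $n_b(u)\ge u/2$ and the remaining part $E^-$. There is no signal in $(\tau_u,u]$, so the play through $\tau_u$ determines $n_b(u)$. Both parts therefore depend on $b$ only through its first $m$ pulls.

If $b$ is lowered by $\delta_m$, the gaps of the played arms sum to at least $\delta_mu/2$ on $E^+$. If $b$ is raised by $\delta_m$, the same holds on $E^-$. By (2) and Markov's inequality, each part has probability at most $2\rho NL^3m/u$ in the corresponding instance. Lemma 10(a) transfers these bounds to $\nu$.

For (4), note that $n_b(\tau_u)\le n_b(u)$, and that $Z_m=s$ implies $n_b(\tau_T)\le m$. ∎

The next lemma forces the team to spend one signal on each suboptimal arm.

**Lemma 12.** Suppose that $\sup_\nu\mathbb E_\nu[Z_T]=O(1)$. Fix $\varepsilon>0$ and $0\le j\le N-1$. For large $T$, there are $t\le L^{O(1)}$ and a $t$-separated test instance $\nu$ with exactly $N-j$ optimal arms such that $\mathbb P_\nu(Z_t\ge j)\ge1-\varepsilon$.

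*Proof.* For $j=0$, take all means equal to $1/2$ and $t=1$. Suppose that $(\nu,t_0)$ works for some $j\le N-2$ with error $\varepsilon/3$.

Let $\ell=\lceil L\rceil$, and consider the disjoint windows $(t_0\ell^{10i},t_0\ell^{10(i+1)}]$ for $i\ge0$. The expected number of signals is bounded. So among the first $O(1)$ windows there is one, say $(t,u]$, that contains a signal with $\mathbb P_\nu$-probability at most $\varepsilon/3$.

Fix an optimal arm $b$ and put $m=t\ell^5$. Let $E$ be the event that $Z_t\ge j$ and that the silent continuation from $t$ has more than $m$ pulls of $b$ by round $u$. By (4), $\mathbb P_\nu(n_b(u)\le m)=O(L^{-2})$. Therefore $\mathbb P_\nu(E)\ge1-2\varepsilon/3-o(1)$.

Obtain $\nu'$ by lowering $b$ by $\delta_t$. The event $E$ is determined by the seed and the first $t$ rounds, so Lemma 10(a) gives $\mathbb P_{\nu'}(E)\ge1-2\varepsilon/3-o(1)$. On the other hand, (2) gives $\mathbb E_{\nu'}[n_b(T)]=O(L^3t)$, so $\mathbb P_{\nu'}(n_b(u)>m)=O(L^{-2})$.

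On $E\cap\{n_b(u)\le m\}$, the actual play leaves the silent continuation by round $u$, so $Z_u\ge j+1$. Since $\nu'$ is $u$-separated, $(\nu',u)$ works for $j+1$. ∎

The following lemma is the central step. It shows that a team with only one signal left gains nothing from having $M$ samples per round.

**Lemma 13.** Fix $\theta\in(0,1)$. Let $v\le T^{1-\theta}$, and let $\nu$ be a $v$-separated test instance with exactly two optimal arms. Then
$$\rho\ge\theta\,\mathbb P_\nu(Z_v\ge s-1)-o(1).$$

*Proof.* Call the optimal arms $a$ and $b$, and put $\Delta=\delta_v$. Obtain $\nu^+$ by raising $a$ and lowering $b$ by $\Delta/2$. Obtain $\nu^-$ by doing the opposite. Separation gives $H(\nu^\pm)=(1+o(1))/\Delta$.

Fix $\varepsilon\in(0,\theta/2)$ and set
$$w=v+\lfloor2(\theta-2\varepsilon)L/\Delta^2\rfloor .$$
For large $T$ we have $w\le3L^3v\le T$. Let $B=\{Z_v\ge s-1\}$, and let $S$ be the event that a signal occurs in $(v,w]$. By (4),
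$$\mathbb P_\nu(B\cap S)\le\mathbb P_\nu(Z_w=s)\le T^{-\theta+o(1)}. \tag{5}$$

Let $\mathcal F$ be generated by the seed and all rewards of the first $v$ rounds. Conditioning on $\mathcal F$ fixes the silent continuation from $v$. Feed player $i$ the arms of this continuation, together with the table entries that these arms would reveal to it. Let $S_i$ be the event that player $i$ would then deviate at some round in $(v,w]$. Considering the earliest deviation shows that $S=\bigcup_iS_i$.

Given $\mathcal F$, the event $S_i$ depends on a fixed set of $w-v$ fresh entries, *all belonging to player $i$*. For these entries, $2Q\le(w-v)\Delta^2/2\le(\theta-2\varepsilon)L$. We apply (3) and Lemma 10(b) to each player separately. Uniformly over the conditioning, this gives
$$\mathbb P_{\nu^\pm}(S\mid\mathcal F)\le\sum_i\Big(T^{\theta-\varepsilon}\,\mathbb P_\nu(S_i\mid\mathcal F)+o(1)\Big)\le MT^{\theta-\varepsilon}\,\mathbb P_\nu(S\mid\mathcal F)+o(1). \tag{6}$$

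Let $B'=B\cap\{\mathbb P_\nu(S\mid\mathcal F)\le T^{-\theta+\varepsilon/2}\}$. By (5) and Markov's inequality, $\mathbb P_\nu(B')=\mathbb P_\nu(B)-o(1)$. By (6), $\mathbb P_{\nu^\pm}(S\mid\mathcal F)=o(1)$ on $B'$.

Let $y^+$ be the fraction of rounds in $(v,w]$ in which the silent continuation does not play $a$. Define $y^-$ in the same way for $b$. Both are $\mathcal F$-measurable, and $y^++y^-\ge1$. Using Lemma 10(a),
$$R_T(\nu^\pm)\ge\Delta(w-v)\,\mathbb E_{\nu^\pm}[y^\pm\mathbf 1_{B'\setminus S}]\ge\Delta(w-v)\big(\mathbb E_\nu[y^\pm\mathbf 1_{B'}]-o(1)\big).$$
Add the two inequalities and use $R_T(\nu^\pm)\le(1+o(1))\rho L/\Delta$. This yields $\rho\ge(\theta-2\varepsilon)\mathbb P_\nu(B)-o(1)$, and $\varepsilon$ is arbitrary. ∎

*Proof of the lower bound in Theorem 2.* We may assume that $\rho\le2$. Apply Lemma 12 with $j=N-2$, and then Lemma 13 with $v=t$ and $s=N-1$. This gives $\rho\ge\theta(1-\varepsilon)-o(1)$ for all fixed $\theta<1$ and $\varepsilon>0$. ∎

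Next we apply the argument of Lai and Robbins [10] to the pooled samples. It remains valid when all rewards are public.

**Lemma 14.** Let $\nu$ be a test instance whose positive gaps are at least $L^{-O(1)}$, and let $b$ have gap $\Delta>0$. For fixed $\varepsilon\in(0,1)$,
$$\mathbb P_\nu\Big(n_b(T)\le(1-\varepsilon)\frac{L}{2M\Delta^2}\Big)=o(1).$$

*Proof.* Raise $b$ by $(1+\varepsilon/4)\Delta$. In the new instance, every other arm has gap at least $\varepsilon\Delta/4$. By (2) and Markov's inequality, the displayed event has probability at most $T^{-1+o(1)}$ there.

The event depends on $b$ only through its first $\lfloor(1-\varepsilon)L/(2M\Delta^2)\rfloor$ pulls. For the corresponding entries of all $M$ players,
$$2Q\le(1-\varepsilon)(1+\varepsilon/4)^2L\le(1-\varepsilon/2)L .$$
By (3) and Lemma 10(b), the probability of the event under $\nu$ is at most $T^{1-\varepsilon/4}\,T^{-1+o(1)}+o(1)=o(1)$. ∎

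*Proof of Theorem 4 and Corollary 5.* Apply Lemma 14 to the instance with one mean equal to $1/2$ and all others equal to $1/2-1/L$. It gives $\rho\ge1/(2M)-o(1)$ for every budget. This completes the proof of Theorem 4, and it also gives the first inequality of Theorem 3.

For the first claim of Corollary 5, we may assume that $\sup_\nu\mathbb E_\nu[Z_T]\le N$ and apply Lemma 12 with $j=N-1$. The second claim follows from Lemma 9, with $\eta\to0$ sufficiently slowly. Indeed, Algorithm 3 uses at most $N-1$ signals unless it falls back, and at most $N+1$ in any case. ∎

*Proof of the strict inequality in Theorem 3.* Let $M\ge6$. Suppose that, for arbitrarily large $T$, some algorithm with budget $N$ has ratio $\rho\le1.0001/(2M)$. We show that it abandons one of three tied arms more often than Lemma 11 permits.

Lemma 12 supplies $t\le L^{O(1)}$ and a $t$-separated test instance $\nu$ with three optimal arms such that $\mathbb P_\nu(Z_t\ge N-3)\ge0.999$. Put
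$$\Delta=\delta_t,\quad m^*=\frac{L}{2M\Delta^2},\quad m=\lceil1.01m^*\rceil,\quad r=\lceil T^{0.09}\rceil,\quad v=\lfloor T^{0.73}\rfloor,\quad u=\lfloor T^{0.91}\rfloor .$$
Among the three optimal arms, call *first* the one that reaches $m$ pulls earliest in the silent continuation from $t$. If none reaches $m$ pulls, make a fixed choice. Choose an arm $b$ that is first with $\mathbb P_\nu$-probability at least $1/3$. Define three instances by lowering the means of $\nu$ by the following amounts.

| Instance | Arm $b$ | The other two optimal arms |
|---|---|---|
| $\nu_1$ | $\Delta$ | $0$ |
| $\nu_2$ | $\Delta$ | $\Delta/5$ |
| $\nu_3$ | $\Delta/5$ | $\Delta/5$ |

Let $\sigma_1$ and $\sigma_2$ be the rounds of the first and second signals after $t$. Replace each by $v$ if that signal has not occurred by round $v$.

*Step 1: the instance $\nu_1$.* Under $\nu_1$ we have three estimates.

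- By Lemma 10(a), with probability at least $0.332-o(1)$, the arm $b$ is first and $Z_t\ge N-3$.
- Since $H(\nu_1)=(1+o(1))/\Delta$, we have $\mathbb E[n_b(T)]\le(1.0001+o(1))m^*$. Together with Lemma 14, this gives $\mathbb P(n_b(T)\ge m)\le0.01+o(1)$.
- Lemma 13 with $\theta=0.27$ gives $\mathbb P(Z_v\ge N-1)\le\rho/0.27+o(1)\le0.309$. This uses $M\ge6$.

So, with probability at least $0.013-o(1)$, the arm $b$ is first, $n_b(T)<m$, and $N-3\le Z_t\le Z_v\le N-2$. In that case none of the three arms reaches $m$ pulls before round $\sigma_1$, and there is no signal in $(\sigma_1,v]$. Hence the following event occurs.

> $E$: we have $Z_t\ge N-3$, each of the three arms has at most $m$ pulls by round $\sigma_1$, and the silent continuation from $\sigma_1$ has fewer than $m$ pulls of $b$ by round $v$.

Let $\Lambda_{12}$ be the log-likelihood ratio of $\nu_1$ against $\nu_2$ on the first $m$ pulls of the other two arms. Let $\Lambda_{23}$ be that of $\nu_2$ against $\nu_3$ on the first $m$ pulls of $b$. The corresponding values of $2Q$ are $(0.0808+o(1))L$ and $(0.6464+o(1))L$. Put
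$$G=\{\Lambda_{12}\le0.081L,\ \Lambda_{23}\le0.647L\}.$$
The arm $b$ has the same law in $\nu_1$ and $\nu_2$, so Lemma 10(b) gives $\mathbb P_{\nu_1}(G)=1-o(1)$. The event $E\cap G$ depends on the three arms only through their first $m$ pulls. By (3),
$$\mathbb P_{\nu_2}(E\cap G)\ge0.01\,T^{-0.081}.$$

*Step 2: the instance $\nu_2$.* Let $E'$ be the part of $E\cap G$ on which either $\sigma_2=v$, or the silent continuation from $\sigma_2$ has fewer than $r$ pulls of $b$ by round $u$.

On $E$, the inequality $\sigma_2<v$ implies $Z_{\sigma_2}\ge N-1$. If in addition $Z_u<N$, the actual play follows the silent continuation from $\sigma_2$ through round $u$. Thus
$$E'\supseteq E\cap G\cap\{Z_u<N\}\cap\{n_b(T)<r\}.$$
By (4), $\mathbb P_{\nu_2}(Z_u=N)\le T^{-0.09+o(1)}$. By (2) and Markov's inequality, $\mathbb P_{\nu_2}(n_b(T)\ge r)\le T^{-0.09+o(1)}$. Therefore $\mathbb P_{\nu_2}(E')\ge0.005\,T^{-0.081}$.

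On $E$ we have $n_b(\sigma_2)\le m$, because the play before round $\sigma_2$ agrees with the silent continuation from $\sigma_1$. So $E'$ depends on $b$ only through its first $m$ pulls, and (3) gives
$$\mathbb P_{\nu_3}(E')\ge0.005\,T^{-0.728}. \tag{7}$$

*Step 3: the instance $\nu_3$.* This instance is $m$-separated, and $b$ is one of its three optimal arms. Suppose that $E'$ occurs. If $\sigma_2=v$, then $n_b(v)\le m$. Otherwise $Z_{\sigma_2}\ge N-1$, so the play before round $\tau_u$ agrees with the silent continuation from $\sigma_2$. In that case $n_b(\tau_u)\le r$. Lemma 11 now gives
$$\mathbb P_{\nu_3}(E')=O(L^3m/v)+O(L^3r/u)\le T^{-0.73+o(1)},$$
which contradicts (7). ∎

## 5 Conclusions and Future Work

The $K^M-1$ signals of `mUCB-Intervals` are exactly the number required for its logarithmic and square-root guarantees. Within that budget, a suitable interval width makes its gap-dependent constant optimal, and the samples of additional players cannot improve it. One further signal improves the constant by a factor of at least $M$. Two further signals improve it by a factor of $2M$, and no amount of communication does better.

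We have determined the constant at budget $K^M$ only to within a factor of two. Its exact value remains open, as does the question of whether it exceeds $1/(2M)$ for $2\le M\le5$. Algorithm 2 relies on a shared random threshold, and we do not know whether the same budget gives an $M$-fold improvement without shared randomness. It would also be useful to obtain versions of these results in which $M$ grows with the horizon.
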